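# Faster wavelet transforms for sparse signals on the symmetric group

Claude

*Autonomous unpublished manuscript*

## Abstract

Kondor and Dempsey compute the coset based wavelet transform of a function on $\mathbb S_n$ with $q$ nonzero values in $n^2Nq$ scalar operations, where $N$ is the number of coefficients at the root of the coset tree. Counting scalar operations, with signal-independent constants precomputed, we lower this to $O(nNq)$ for all of their transforms, and show that this is optimal for the two simplest. We then reach constant cost per coefficient and support point: for every signal when the generating shapes have order at most $n^{1/5}$, and in expectation over a random relabeling of the objects for every bi-invariant transform. For bi-invariant transforms generated by shapes of order $\Omega(n)$, the factor $n^2$ becomes $O(\sqrt n)$ in the worst case and $O(1)$ in expectation.

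## 1 Introduction

A ranking data set usually contains only a tiny fraction of the $n!$ possible permutations. Harmonic analysis on the symmetric group is a standard tool for such data [2][3], but fast Fourier transforms do not benefit from this sparsity: Clausen's takes $O(n^3n!)$ operations [4], and Maslen's takes $O(n^2n!)$ [5].

The coset based multiresolution analysis (CMRA) of Kondor and Dempsey [1] avoids the factor $n!$. It has a left-invariant form (L-CMRA) and a bi-invariant form (Bi-CMRA). By Proposition 3 of [1], either wavelet transform of a $q$-sparse function takes $n^2Nq$ scalar operations, where $N$ is the number of coefficients at the root of the coset tree. We know of no later improvement of this bound.

The closest subsequent work treats other transforms. Clausen and Hühne [6] obtain linear time Fourier transforms of $\mathbb S_{n-k}$-invariant functions for fixed $k$. Iglesias and Natale [7] and Hansen et al. [8] factor transforms on permutation modules through intermediate bases, and Sibony et al. [9] construct different wavelets for incomplete rankings. Armon and Halverson [10] compute a related matrix, the transition between Young's natural and seminormal bases, at constant cost per entry.

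In this paper we show that $O(nNq)$ operations always suffice, and that this is optimal for the simplest L-CMRA and the simplest Bi-CMRA. We then aim at a finer benchmark. A single permutation contributes to $\Theta(\Gamma)$ coefficients, for a quantity $\Gamma$ between $N$ and $nN$ defined in Section 2. Call the number of boxes outside the longest row or column of a shape its order. We achieve cost $O(\Gamma q)$

- for every signal, if the generating shapes have order at most $n^{1/5}$;
- in expectation over a random relabeling of the $n$ objects, for every Bi-CMRA, and for every L-CMRA that has order at most $n/10$ or is generated by whole shapes.

The precise statement is Theorem 1 in Section 5. Its main ingredient is a way of evaluating any irreducible representation, in Young's orthogonal form, at a random permutation in $O(1)$ expected operations per entry. We glue together strands of the permutation that travel side by side. Each glued pair confines the computation to a smaller eigenspace, so the costs of successive steps decay geometrically.

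## 2 Young's orthogonal representation and the coset tree

Let $[m]=\{1,\dots,m\}$ and $s_j=(j\;\,j{+}1)$. For a partition $\lambda\vdash m$, let $\mathcal T_\lambda$ be the set of standard tableaux of shape $\lambda$, let $d_\lambda=|\mathcal T_\lambda|$, and let $\lambda^*$ be the transposed shape. We write $\beta\nearrow\lambda$ if $\lambda$ is $\beta$ with one box added. As in [1], $\downarrow_j$ restricts tableaux or shapes to size $j$, and $\uparrow^m$ takes all their extensions to size $m$.

**Definition 1** The **height** of $\lambda\vdash m$ is $h(\lambda)=m-\lambda_1$. Its **order** is $r(\lambda)=\min\{h(\lambda),h(\lambda^*)\}$. For a tableau $t$, the symbols $d_t$ and $r(t)$ refer to its shape.

Adding a box raises the order by $0$ or $1$.

Let $R_\lambda$ be the real space with orthonormal basis $\{e_t\}_{t\in\mathcal T_\lambda}$. Let $c_t(j)$ be the content (column minus row) of the box of $t$ containing $j$. Young's orthogonal representation $\rho=\rho_\lambda$ is given by

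$$\rho(s_j)e_t=a^{-1}e_t+\sqrt{1-a^{-2}}\;e_{s_jt},\qquad a=c_t(j+1)-c_t(j),\tag{1}$$

where the second term is absent if $a=\pm1$. In particular, $s_j$ fixes $e_t$ when $j$ and $j+1$ both lie in the first row. We use four standard facts [11][12].

- **F1.** For $\beta\nearrow\lambda$, adding the box labeled $m$ gives an $\mathbb S_{m-1}$-equivariant isometry $\iota:R_\beta\to R_\lambda$. The space $R_\lambda$ is the orthogonal sum of the images.
- **F2.** For $\beta\vdash m-1$, we have $\sum_{\lambda:\beta\nearrow\lambda}d_\lambda=m\,d_\beta$.
- **F3** (Jucys–Murphy). $\sum_{i<j}\rho((i\;j))\,e_t=c_t(j)\,e_t$.
- **F4** (Young's rule). $R_\lambda$ has an equivariant isometric embedding $E_\lambda$ into the space of functions on injective $h(\lambda)$-tuples from $[m]$.

Let $\operatorname{sgn}(t)$ be the sign of the row reading word of $t$. Checking on the generators (1) gives

$$[\rho_{\lambda^*}(\sigma)]_{u^*,t^*}=\operatorname{sgn}(\sigma)\operatorname{sgn}(u)\operatorname{sgn}(t)\,[\rho_\lambda(\sigma)]_{u,t}.\tag{2}$$

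So, at the price of sign changes, we may assume $h(\lambda)=r(\lambda)$ when convenient.

### 2.1 The two wavelet transforms

We index the coset tree by $m=n-k$, where $k$ is the depth used in [1]. Each left coset $C=\mu\mathbb S_m$ is represented by its element $\mu$ that is increasing on $[m]$. For $\sigma\in C$ put $\sigma^{(m)}=\mu^{-1}\sigma\in\mathbb S_m$. As in the fast transform of [1], consecutive levels then differ by a contiguous cycle:

$$\sigma^{(m)}=s_is_{i+1}\cdots s_{m-1}\,\sigma^{(m-1)},\qquad i=\sigma^{(m)}(m).\tag{3}$$

For $f:\mathbb S_n\to\mathbb R$ and a tableau $t$ of size $m$, define the coefficient vector

$$w_f(t;C)=\sqrt{d_t/m!}\;\sum_{\sigma\in C}f(\sigma)\,\rho(\sigma^{(m)})\,e_t.\tag{4}$$

Each transform is described by sets of tableaux $B_m\subseteq A_m$.

- For the **L-CMRA** generated by a set $\nu_0$ of tableaux of size $n$, let $B_m=\nu_0\downarrow_m$ and $A_m=B_{m-1}\uparrow^m$.
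- For the **Bi-CMRA** generated by a set $\bar\nu_0$ of partitions of $n$, let $B_m$ and $A_m$ consist of all tableaux with shapes in $\bar\nu_0\downarrow_m$ and $\bar\nu_0\downarrow_{m-1}\uparrow^m$, respectively.

The wavelet transform [1, (18)–(21)] consists of the scaling coefficients $w_f(t;\mathbb S_n)$ for $t\in B_n$, and the wavelet coefficients $w_f(t;C)$ for $2\le m\le n$ and $t\in A_m\setminus B_m$. Cosets that miss the support of $f$ are omitted. We call the transform **shape-closed** if $B_n$ is a union of sets $\mathcal T_\lambda$. Every Bi-CMRA is shape-closed.

Put

$$D_m=\sum_{t\in B_m}d_t,\qquad N_m=\sum_{t\in A_m}d_t,\qquad N=N_n,\qquad \Gamma=\sum_{m=2}^nN_m .$$

Our $N$ is the constant called $N$ (for L-CMRA) or $M$ (for Bi-CMRA) in [1, Proposition 3].

For L-CMRA, $A_m\downarrow_{m-1}=B_{m-1}\subseteq A_{m-1}$, and $N_m=mD_{m-1}$ by F2. For Bi-CMRA, the shapes in $A_m$ are those with at most one box outside some member of $\bar\nu_0$. This property survives removing a box, and for $m<n$ it survives adding a suitable box of that member. Hence $A_m\downarrow_{m-1}=A_{m-1}$. Also $N_m\ge mD_{m-1}$, since $A_m\supseteq B_{m-1}\uparrow^m$.

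In both cases it follows that $N_m$ is nondecreasing. The cosets containing a given permutation carry $\Gamma-\sum_{m=2}^{n-1}D_m$ output coefficients, and this number lies between $2\Gamma/3$ and $\Gamma$. Thus $O(\Gamma q)$ means constant cost per coefficient and support point.

### 2.2 Counting operations

Like [1], we count scalar operations, among which we include writing or copying a number. Manipulating indices (tableaux and permutations) is not counted. As is usual for fast transforms, constants are read from precomputed tables. Our tables depend only on the multiresolution, not on $f$ or its support, and hold $O(\Gamma)+n^{O(1)}$ numbers. All implied constants are absolute, so we may assume that $n$, and in Section 4 also $m$, is large.

## 3 Eigenspaces of commuting transpositions

In this section $\lambda\vdash m$ has dimension $d$, height $h$ and order $r$. Let $Q_j$ be the orthogonal projector onto the span of those $e_t$ in which $j$ lies below the first row. Note that $Q_1=0$.

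**Lemma 1** *Let $m\ge2$. Each eigenspace of a transposition on $R_\lambda$ has dimension at most $(1-\frac r{2m})d$, and the $(-1)$-eigenspace has dimension at most $\frac h{m-1}d$. For $j\ge2$, in the positive semidefinite order,*

$$Q_j\preceq\frac2{j-1}\sum_{i<j}\bigl(I-\rho((i\;j))\bigr),\qquad\text{and hence}\qquad\operatorname{tr}Q_j\le\frac{4h}{m-1}\,d.\tag{5}$$

**Proof.** By F3, a transposition has trace $\chi d$, where $\binom m2\chi$ is the sum of the contents of $\lambda$. This sum is at most $\sum_a\binom{\lambda_a}2\le m(\lambda_1-1)/2$. Applying the same bound to $\lambda^*$ gives $|\chi|\le1-r/(m-1)$.

In row reading order, the $i$th box below the first row has content at least $-i$. So the sum is at least $\binom{m-h}2-\binom{h+1}2$, which gives $\chi\ge1-2h/(m-1)$. The eigenspaces have dimensions $(1\pm\chi)d/2$, and the first two claims follow.

By F3, both sides of the operator inequality are diagonal, and the right side has entries $2(j-1-c_t(j))/(j-1)\ge0$. If $j$ lies below the first row, its column is at most $j/2$. Then $c_t(j)\le j/2-2$, and the entry is at least $1$. Taking traces gives the last claim. ■

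The next estimate is of the same kind as Roichman's character bounds [13]. We prove it directly. Fix $\gamma=1/40$.

**Lemma 2** *Every joint eigenspace of $K$ disjoint transpositions on $R_\lambda$ has dimension at most $e^{-\gamma Kr/m}d$.*

**Proof.** We use induction on $K$. We may assume $K,r\ge1$, so that $m\ge3$, and by (2) that $h=r$. After conjugation, one transposition is $s_{m-1}$ and the others lie in $\mathbb S_{m-2}$.

The relevant eigenspace of $s_{m-1}$ is an $\mathbb S_{m-2}$-module. Let it contain $R_\alpha$ with multiplicity $n_\alpha$. Every $\alpha$ that occurs satisfies $r-2\le r(\alpha)\le r$, and

$$\sum_\alpha n_\alpha d_\alpha\le\Bigl(1-\frac r{2m}\Bigr)d,\qquad\sum_{r(\alpha)<r}n_\alpha d_\alpha\le\frac{16r}m\,d.$$

The first inequality is Lemma 1. The second is trivial if $r\ge m/16$. Otherwise $\lambda_1-2\ge r+1\ge\lambda_1^*$, so the order drops only if a box below the first row is removed. The sum is then at most $\operatorname{tr}Q_{m-1}+\operatorname{tr}Q_m$, and (5) applies.

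Since $2(K-1)\le m$, the induction hypothesis bounds the dimension by

$$\sum_\alpha n_\alpha d_\alpha\,e^{-\gamma(K-1)r(\alpha)/m}\le e^{-\gamma(K-1)r/m}\Bigl(1-\frac r{2m}+\frac{16r}m(e^\gamma-1)\Bigr)d.$$

As $16(e^\gamma-1)<0.41$, the bracket is at most $1-\gamma r/m\le e^{-\gamma r/m}$. ■

**Corollary 1** *For $t\in\mathcal T_\lambda$, we have $\sum_{j\le m}d_{t\downarrow_j}=O\bigl(md/(1+r)\bigr)$.*

**Proof.** Take $K=\lfloor(m-j)/2\rfloor$ disjoint transpositions on $\{j+1,\dots,m\}$. Their joint eigenspaces are $\mathbb S_j$-modules, and one of them contains the irreducible module with the shape of $t\downarrow_j$. Hence $d_{t\downarrow_j}\le e^{-\gamma Kr/m}d$. Now sum over $j$. ■

**Lemma 3** *Let $m\ge3$, and let $\Pi$ be the orthogonal projector onto a joint eigenspace of $K$ disjoint transpositions. Then for every $j$,*

$$\operatorname{tr}(\Pi Q_j)=O\bigl(\tfrac hm\,e^{-\gamma Kr/m}d\bigr).$$

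**Proof.** By (5), it suffices to prove the same bound for $\operatorname{tr}\bigl(\Pi(I-\rho((i\;j)))\bigr)$. Discard the transpositions that move $i$ or $j$, leaving $K'\ge K-2$ of them. This can only enlarge $\Pi$, and hence the trace. The new trace is twice the dimension of a joint eigenspace of these $K'$ transpositions inside the $(-1)$-eigenspace of $(i\;j)$.

Conjugate $(i\;j)$ to $s_{m-1}$. Its $(-1)$-eigenspace has dimension at most $hd/(m-1)$, and is a sum of $\mathbb S_{m-2}$-modules $R_\alpha$ with $r(\alpha)\ge r-2$. Apply Lemma 2 to each of them, noting that $K'r(\alpha)\ge Kr-2r-2K\ge Kr-3m$. ■

## 4 Evaluating representation matrices

By (4), a sparse wavelet transform amounts to evaluating columns $\rho_\lambda(\sigma)e_t$. In this section $\lambda\vdash m$ and $\sigma\in\mathbb S_m$. By (2) we assume $h(\lambda)=r(\lambda)=r$, and we ignore the trivial case $r=0$.

A column has a large symmetry group when $r$ is small. The entries in the first row of $t$ form at most $r+1$ maximal runs of consecutive integers. The **coloring of $t$** gives each run its own color, and each of the other $r$ entries its own color. It uses at most $2r+1$ colors, and its color classes are intervals. By (1), every color preserving permutation fixes $e_t$.

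### 4.1 Shapes of low order

We split the column recursively according to F1, storing each piece in a form compressed by its symmetry. The method is related to the matrix product description of the Schur transform [14], and it describes equivariant maps by equality patterns, as in the partition algebra [15].

**Proposition 1** *If $r\le2m^{1/5}$, then for every $\sigma$ and every $t\in\mathcal T_\lambda$, the column $\rho_\lambda(\sigma)e_t$ can be computed in $O(d_\lambda)$ operations. This uses $O(d_\lambda)$ constants that do not depend on $\sigma$.*

**Proof.** Let the coloring of $t$ have $\kappa\le3r$ colors, and give the point $\sigma(x)$ the color of $x$. Then $v=\rho(\sigma)e_t$ is fixed by every permutation that preserves the new coloring.

*The tree.* Consider the tree whose nodes are the chains obtained from $\lambda$ by removing one box at a time, stopping as soon as the height is $1$. A node ending at $\alpha\vdash j$ selects, by F1, a subvector $v'\in R_\alpha$ of $v$. This subvector is fixed by the color preserving elements of $\mathbb S_j$. So, with $h=h(\alpha)$, the function $E_\alpha v'$ of F4 depends only on the colors of its $h$ arguments. We store it as a table of at most $\kappa^h$ numbers.

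At the root, this table equals the table of $E_\lambda e_t$ in the coloring of $t$. It does not depend on $\sigma$ and is precomputed.

*Internal nodes.* The function at a child $\beta\nearrow\alpha$ is obtained by applying $G=E_\beta\,\iota^\top E_\alpha^\top$, which commutes with $\mathbb S_{j-1}$. The entry $G(y,x)$ therefore depends only on the *type* of the pair of tuples. The type records, for each coordinate of $x$, whether it equals $j$, equals a specified coordinate of $y$, or neither. There are at most $(h+2)^h$ types, and we precompute one constant for each.

For each realizable color sequence, pick one tuple $y$. Group the tuples $x$ by type and color sequence. The size of a nonempty group is a product of at most $h$ integers determined by the color counts in $[j-1]$. Maintaining these counts for all $j$ costs $O(m\kappa)$ in total. Since $\alpha$ has at most $h+1$ children, a node of height $h$ costs

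$$O\bigl(h^2\,(9r^2(h+2))^h\bigr).$$

*Leaves.* At a leaf, $\alpha=(j-1,1)$. By (1), we may choose $E_\alpha$ to send the tableau with $a$ in its second row to the function

$$\eta_a=\frac{\mathbf 1_{[a]}-a\,\mathbf 1_{\{a\}}}{\sqrt{a(a-1)}},\qquad2\le a\le j.\tag{6}$$

The $j-1$ entries $\langle\eta_a,E_\alpha v'\rangle$ of $v'$ are then found by prefix sums in $O(j)$ operations. The leaves partition the entries of $v$, so together they cost $O(d_\lambda)$.

*Counting internal nodes.* Let $\bar\lambda\vdash r$ be $\lambda$ without its first row. We obtain standard tableaux by placing $1,\dots,r$ in the first row and choosing any $r$ of the other entries to fill $\bar\lambda$. Since $r^2=o(m)$, this gives

$$d_\lambda\ge\binom{m-r}rd_{\bar\lambda}\ge\frac12\binom mrd_{\bar\lambda}.\tag{7}$$

A node of height $h$ is determined by $j$, the $r-h$ labels above $j$ that were removed from $\bar\lambda$, and the order of removal of those boxes. So the number of such nodes is at most

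$$\binom m{r-h+1}d_{\bar\lambda}\le2\Bigl(\frac{2r}m\Bigr)^{h-1}d_\lambda.$$

Using $h+2\le2r$, the cost of all internal nodes, divided by $d_\lambda$, is at most a constant times

$$\sum_{h=2}^rh^2\Bigl(\frac{2r}m\Bigr)^{h-1}\bigl(9r^2(h+2)\bigr)^h=O\Bigl(\frac{r^5}m\Bigr)\sum_{h\ge2}h^4\Bigl(\frac{36r^4}m\Bigr)^{h-2}=O(1).$$

The same sum bounds the number of constants for the maps $G$. Finally, $\kappa^r$ and $m\kappa$ are $O(d_\lambda)$ by (7). ■

### 4.2 Gluing strands

For larger $r$ these tables are too big, and we compress by one transposition at a time.

A **pattern** $P$ is a partition of $[m]$ into intervals of length one or two, called cells. For each doubleton $\{j,j+1\}$ of $P$, diagonalize the $2\times2$ blocks of (1) orthogonally, by a rule that depends only on the two boxes involved. These changes of basis commute for different doubletons. They produce an orthonormal basis $\{b^P_u\}_{u\in\mathcal T_\lambda}$ of joint eigenvectors for the transpositions of the doubletons. If all doubletons lie in the first row of $u$, then $b_u^P=e_u$.

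**Definition 2** Let $W$ be an interval with $|W|\le4$. Let $P,P'$ be patterns that agree outside $W$, such that $W$ is a union of cells in each, and let $g$ be a permutation supported on $W$. The corresponding **local step** converts the $P'$-coordinates of a vector $v$ into the $P$-coordinates of $\rho(g)v$.

**Lemma 4** *Let $\alpha\vdash p$ be any shape with $p\ge3$. Suppose that $v\in R_\alpha$ lies in a known joint eigenspace of $K$ doubletons outside $W$. Then a local step can be performed in place in*

$$O\Bigl(\frac{h(\alpha)}p\,e^{-\gamma Kr(\alpha)/p}\,d_\alpha\Bigr)$$

*operations.*

**Proof.** The step mixes only tableaux that differ by a permutation of the entries in $W$, so its matrix has blocks of size at most $24$. Each block depends only on $g$, the cells inside $W$, and the boxes occupied by $W$. All blocks together require $p^{O(1)}$ constants.

Coordinates outside the given eigenspace are zero before and after the step. Coordinate $u$ is also unchanged if $W$ lies in the first row of $u$. Every remaining $u$ costs $O(1)$ operations and satisfies $\sum_{j\in W}\langle b_u^P,Q_jb_u^P\rangle\ge1$. There are therefore at most $\sum_{j\in W}\operatorname{tr}(\Pi Q_j)$ such $u$, where $\Pi$ projects onto the eigenspace. Lemma 3 completes the proof. ■

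We consider two tasks. The **column task** is to compute $\rho_\lambda(\sigma)e_t$. The **block task** is to compute the $d_\lambda\times d_\beta$ matrix $\rho_\lambda(\sigma)\iota$ for a given $\beta\nearrow\lambda$.

Picture $\sigma$ as $m$ strands, with strand $x$ running from source $x$ to target $\sigma(x)$. A **pairing** is a list of disjoint pairs of strands $(x_1,y_1),\dots,(x_K,y_K)$, with lengths $\ell_i$, as follows.

- In the column task, $x_i$ and $y_i$ must have the same color in the coloring of $t$, and $\ell_i=|\sigma(x_i)-\sigma(y_i)|$.
- In the block task, $x_i$ and $y_i$ must lie in $[m-1]$, and $\ell_i=|x_i-y_i|+|\sigma(x_i)-\sigma(y_i)|$.

**Lemma 5** *Let $r\ge m^{1/5}$ and $\varepsilon=r/m$. Given a pairing with $K\ge m/6$, either task can be performed at a cost per output entry of*

$$O\Bigl(1+\varepsilon\sum_{i=1}^K\ell_i\,e^{-\gamma\varepsilon i}\Bigr).\tag{8}$$

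**Proof.** We first simplify $\sigma$ by a sequence of moves, which involves no scalars. We then compute the answer by undoing the moves.

*The moves.* A state consists of a permutation $\pi$ and a pattern $P$ on the targets. In the block task it also includes a pattern $P^\circ$ on the sources $[m-1]$. Initially $\pi=\sigma$ and all cells are singletons. Exchanging two neighboring target cells replaces $\pi$ by $g\pi$, and exchanging two neighboring source cells replaces it by $\pi g^{-1}$. In each case $g$ is supported on an interval of length at most four.

In round $i$, exchange the target of strand $x_i$ with neighboring cells until it is next to the target of strand $y_i$. In the block task, do the same with their sources. Then glue the two targets into a doubleton, and in the block task glue the two sources as well.

At the start of round $i$, the strands other than $x_1,\dots,x_{i-1}$ are still in their original relative order on both sides, and every cell contains one of them. So the round has $O(\ell_i)$ moves.

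After round $K$, sort the target cells by at most $m^2$ further exchanges. In the column task, sort them by color. In the block task, put them in the order of their sources.

*The final state.* In the column task, $\pi$ now preserves the colors and all doubletons lie within runs. Hence $\rho(\pi)e_t=e_t=b_t^P$. In the block task, $P=P^\circ\cup\{\{m\}\}$, and $\pi$ is a product of transpositions of doubletons. Hence, in the bases given by $P^\circ$ and $P$, the matrix of $\rho(\pi)\iota$ has a single known entry $\pm1$ in each column. In either case the final state can be written down at cost $O(1)$ per entry.

*Undoing the moves.* In the column task we maintain the $P$-coordinates of $\rho(\pi)e_t$. For a doubleton $\{j,j+1\}$ of $P$, the transposition $\pi^{-1}s_j\pi$ preserves colors, so $s_j$ fixes this vector. Undoing a move is one local step, with $g=1$ for a gluing.

In the block task we maintain the matrix of $\rho(\pi)\iota$ in the bases given by $P^\circ$ and $P$. The permutation $\pi$ maps the doubletons of $P^\circ$ onto those of $P$. So each column $\rho(\pi)\iota b_u^{P^\circ}$ lies in a known joint eigenspace for $P$. Likewise, each row $\iota^\top\rho(\pi^{-1})b_u^P\in R_\beta$ lies in a known joint eigenspace for $P^\circ$. A target exchange is undone by a local step on every column, and a source exchange by a local step on every row. A gluing is undone by one of each, and the earlier doubletons remain in force throughout.

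*The cost.* During round $i$, at least $i-3$ doubletons lie outside the interval of the move. Also $h(\beta)\le r$ and $r(\beta)\ge r-1$. By Lemma 4, a move in round $i$ therefore costs $O(\varepsilon e^{-\gamma\varepsilon i})$ per output entry. The final sorting costs $O(m^2e^{-\gamma\varepsilon K})=O(m^2e^{-\gamma r/6})=O(1)$ per entry. ■

### 4.3 Finding short pairs

It remains to choose pairs for which (8) is small.

**Proposition 2** *Let $r\ge m^{1/5}$ and $\beta\nearrow\lambda$.*

1. *For every $\sigma$, the block task takes $O(\sqrt m\,d_\lambda d_\beta)$ operations.*
2. *For uniformly random $\sigma$, the block task takes $O(d_\lambda d_\beta)$ expected operations.*
3. *If also $r\le m/4$, then for every $t$ and uniformly random $\sigma$, the column task takes $O(d_\lambda)$ expected operations.*

**Proof.** For part 1, divide the square $[0,m]^2$ into $\lfloor\sqrt m/2\rfloor^2\le m/4$ equal squares. While fewer than $m/6$ pairs have been chosen, at least $m/2$ of the points $(x,\sigma(x))$ with $x<m$ are unused. Two of them lie in the same square. This gives a pairing with $K\ge m/6$ and all $\ell_i=O(\sqrt m)$. Since $\varepsilon\sum_{i\ge1}e^{-\gamma\varepsilon i}\le1/\gamma$, Lemma 5 gives the claim.

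For $r\le m/4$, part 2 follows from part 3, one column at a time. We prove part 3 and the case $r>m/4$ of part 2 together. For the former, use the coloring of $t$. For the latter, use the color classes $\{1,2\},\{3,4\},\dots$ contained in $[m-1]$, with the remaining points as singletons. In both cases the number of colors satisfies

$$\kappa\le\min\{3r,\;2m/3\}.$$

Choose the pairs greedily. At each stage, take two unused strands of the same color that minimize $\delta_i=|\sigma(x_i)-\sigma(y_i)|$, and continue while this is possible. Then $K\ge(m-\kappa)/2\ge m/6$, the $\delta_i$ are nondecreasing, and $\ell_i\le2\delta_i$. With $z_L=\#\{i:\delta_i\le L\}$, we have

$$\varepsilon\sum_i\delta_ie^{-\gamma\varepsilon i}=\sum_{L=0}^{m-1}\varepsilon\sum_{z_L<i\le K}e^{-\gamma\varepsilon i}\le\frac1\gamma\sum_{L=0}^{m-1}e^{-\gamma\varepsilon z_L}.\tag{9}$$

We claim that

$$\mathbb E\,e^{-\gamma\varepsilon z_L}\le e^{-\Omega(L)}\qquad(2\le L\le\sqrt r).\tag{10}$$

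Since $z_L$ is nondecreasing, the claim bounds the expectation of (9) by $O(1+m\,e^{-\Omega(\sqrt r)})=O(1)$. Lemma 5 then finishes the proof.

To prove (10), take $w=\lfloor m/(12L)\rfloor$ disjoint windows of $L$ consecutive targets. Call a window *good* if it receives two strands of the same color. By greediness, one of those two strands belongs to a pair with $\delta_i\le L$. So $z_L$ is at least half the number of good windows.

Reveal the windows one at a time, and condition on the earlier ones. At least $11m/12$ strands remain. Form from them as many disjoint single-colored groups of size $k=\max\{2,\lfloor m/(6r)\rfloor\}$ as possible. At most $(k-1)\kappa\le2m/3$ strands are left over, so at least $m/4$ are grouped.

Let $X$ count the pairs of places in the next window that receive strands from the same group. A given pair of places does so with probability $\Theta(k/m)=\Theta(1/r)$. Two different pairs of places, overlapping or not, both do so with probability $O(1/r^2)$. Hence

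$$\mathbb EX=\Theta(L^2/r),\qquad\mathbb EX^2\le\mathbb EX+O(L^4/r^2)=O(L^2/r).$$

By the Cauchy–Schwarz inequality, $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. So, whatever the earlier windows contain, the next is good with probability at least some $\theta=\Omega(L^2/r)$. It follows that

$$\mathbb E\,e^{-\gamma\varepsilon z_L}\le\bigl(1-\theta(1-e^{-\gamma\varepsilon/2})\bigr)^w\le e^{-\Omega(\theta\varepsilon w)}.$$

Finally, $\theta\varepsilon w=\Omega\bigl(\frac{L^2}r\cdot\frac rm\cdot\frac mL\bigr)=\Omega(L)$. ■

## 5 Fast wavelet transforms

Algorithm 1 combines these methods with the recursion of [1], which goes back to Clausen [4]. Up to a cutoff level $p$ it follows that recursion, but skips the coordinates that a transposition does not change, in the spirit of [6]. Above the cutoff it evaluates each level directly.

```
1: function SparseWT(f, p)
2:   for each σ in supp(f) do
3:     for m = 2 to n do
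4:       if m ≤ p then
5:         obtain the columns ρ(σ^(m)) e_t, t ∈ A_m, from level m−1 by (3)
6:       else
7:         obtain them by Proposition 1 or Proposition 2
8:       end if
9:       add their contributions to the sums (4) for the coset σS_m
10:    end for
11:  end for
```

*Algorithm 1: The sparse wavelet transform, for both L-CMRA and Bi-CMRA. Line 7 uses Proposition 1 for shapes of order at most $2m^{1/5}$, and Proposition 2 for the others.*

Relabeling the objects by $\tau\in\mathbb S_n$ replaces $f$ by $(T_\tau f)(\sigma)=f(\tau^{-1}\sigma)$. By the invariance axioms of [1], this preserves every space of the multiresolution. We can now state the main result.

**Theorem 1** *Consider any L-CMRA or Bi-CMRA transform of Section 2.1, and let $r_{\min}$ and $r_{\max}$ be the smallest and largest orders in $B_n$. Let $f:\mathbb S_n\to\mathbb R$ have at most $q$ nonzero values. With operations counted as in Section 2.2, the following hold.*

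- *(a) The transform of $f$ can be computed in $O(nNq)$ operations.*
- *(b) If $r_{\max}\le n^{1/5}$, it can be computed in $O(\Gamma q)$ operations.*
- *(c) If the transform is shape-closed, in particular for every Bi-CMRA, it can be computed in $O(\sqrt n\,\Gamma q)$ operations.*
- *(d) If the transform is shape-closed or $r_{\max}\le n/10$, then for uniformly random $\tau$ the transform of $T_\tau f$ can be computed exactly in $O(\Gamma q)$ expected operations.*

*In all cases*

$$\Gamma=O\Bigl(n\sum_{t\in A_n}\frac{d_t}{1+r(t)}\Bigr)=O\Bigl(\frac{nN}{1+r_{\min}}\Bigr).\tag{11}$$

**Proof.** Line 9 costs $O(\Gamma)$ per support point, and $\Gamma\le nN$. It remains to bound lines 5 and 7.

*The recursion.* In line 5, the column for $t\downarrow_{m-1}\in A_{m-1}$ is available. We apply $\iota$ to it, followed by the transpositions in (3). By (2), assume that $t$ has $r(t)$ boxes below its first row. The transposition $s_j$ changes coordinate $u$ only if $j$ or $j+1$ lies below the first row of $u$. So each coordinate is updated at most $2r(t)$ times, and the column costs $O((1+r(t))d_t)$.

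Restriction does not increase the order. Hence, by Corollary 1, every set $B$ of tableaux of size $j$ satisfies

$$\sum_{m\le j}\;\sum_{u\in B\downarrow_m}(1+r(u))\,d_u\le\sum_{t\in B}(1+r(t))\sum_{m\le j}d_{t\downarrow_m}=O\Bigl(j\sum_{t\in B}d_t\Bigr).\tag{12}$$

For Bi-CMRA, take $B=A_p$. The levels up to $p$ then cost $O(pN_p)$ per support point. For L-CMRA, F2 gives

$$\sum_{t\in A_m}(1+r(t))\,d_t\le m\sum_{u\in B_{m-1}}(2+r(u))\,d_u,$$

and (12) with $B=B_{p-1}$ gives the same bound, $O(p^2D_{p-1})=O(pN_p)$. Taking $p=n$ proves (a).

*The upper levels.* For (b)–(d), take $p=\lfloor n/2\rfloor$. Since $N_m$ is nondecreasing, $pN_p\le\Gamma$. Now let $m>n/2$. Every tableau in $A_m$ has order at most $r_{\max}+1$.

In case (b), this is at most $2m^{1/5}$ for large $n$. By Proposition 1, level $m$ costs $O(N_m)$ per support point, which proves (b).

If the transform is shape-closed, then $A_m$ is a disjoint union of sets of the form $\{t\in\mathcal T_\lambda:t\downarrow_{m-1}\in\mathcal T_\beta\}$. The columns indexed by such a set make up one block task. Proposition 1 and part 1 of Proposition 2 give cost $O(\sqrt m\,N_m)$, which proves (c).

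In case (d), each support point $\tau\sigma$ of $T_\tau f$ is uniform on $\mathbb S_n$, so $(\tau\sigma)^{(m)}$ is uniform on $\mathbb S_m$. Shapes of order at most $2m^{1/5}$ are covered by Proposition 1. For the others, use part 2 of Proposition 2 in the shape-closed case. If instead $r_{\max}\le n/10$, then $r_{\max}+1\le m/4$ for $n\ge40$, and part 3 applies. Level $m$ thus costs $O(N_m)$ in expectation per support point. Linearity of expectation proves (d), without any independence between the support points.

*The bound on $\Gamma$.* For Bi-CMRA, $\Gamma\le\sum_{t\in A_n}\sum_md_{t\downarrow_m}$, and Corollary 1 gives the first bound in (11). For L-CMRA,

$$\Gamma\le n\sum_{u\in B_{n-1}}\sum_{j<n}d_{u\downarrow_j}=O\Bigl(n\sum_{u\in B_{n-1}}\frac{n\,d_u}{1+r(u)}\Bigr).$$

By F2, $nd_u$ is the sum of $d_t$ over the extensions $t$ of $u$, and these satisfy $1+r(t)\le2(1+r(u))$. This gives the first bound again. The second follows because $r(t)\ge r_{\min}-1$ on $A_n$. ■

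**Example 1** Suppose that every row and column of every shape in $\bar\nu_0$ has length at most $(1-\delta)n$, for a fixed $\delta>0$. Then $\Gamma=O(N/\delta)$. The bound $n^2Nq$ of [1] becomes $O(\sqrt n\,Nq/\delta)$ for every signal, and $O(Nq/\delta)$ in expectation after relabeling.

### 5.1 A lower bound

No bound in terms of $n$, $N$ and $q$ alone can improve on (a) throughout its range.

**Proposition 3** *Consider the Haar L-CMRA, generated by the one-row tableau, or the Bi-CMRA generated by $\{(n)\}$. For every $1\le q\le n!/\lfloor n/2\rfloor!$ and large $n$, some function with $q$ nonzero values has $\Omega(nNq)$ nonzero wavelet coefficients.*

**Proof.** In the two cases, $N=n$ and $N=1+(n-1)^2$, respectively. Choose $q$ different $\mathbb S_{\lfloor n/2\rfloor}$-cosets and a uniformly random point in each. Let $f$ be the indicator function of these points.

For $2\le m\le n/2$, each support point $\sigma$ is alone in its $\mathbb S_m$-coset, and $\pi=\sigma^{(m)}$ is uniform. By (6), the wavelet coefficients of that coset are positive multiples of $\langle\eta_a,\pi\eta_b\rangle$, with $2\le a\le m$. Here $b=m$ in the Haar case, and $2\le b\le m$ in the bi-invariant case.

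If $\pi(b)<a$ and $\pi^{-1}(a)<b$, this inner product is a positive multiple of $|[a]\cap\pi[b]|-a-b<0$. That event has probability $\frac{(a-1)(b-1)}{m(m-1)}$. So the coset has, in expectation, at least $(m-1)/2$ nonzero coefficients in the first case, and at least $m(m-1)/4$ in the second. Summing over $m$ and the support points gives $\Omega(n^2q)$ and $\Omega(n^3q)$, respectively. ■

## 6 Applications

We mention two consequences for ranking data.

### 6.1 Band-limited scaling spaces

Interactions among at most $k$ objects correspond to $\bar\nu_0=\{\lambda:\lambda_1\ge n-k\}$ [2]. Let $k\le n^{1/5}$. By (7) and the bound $d_\lambda\le\binom nhd_{\bar\lambda}$, the shapes of height $h\le k+1$ contribute $\Theta\bigl(\binom nh^2h!\bigr)$ to $N$. The quantities $\binom nh^2h!$ at least double with each increase of $h$ in this range, so (11) gives $\Gamma=O(nN/(k+1))$. By Theorem 1(b), the Bi-CMRA transform of any $q$ rankings takes $O(nNq/(k+1))$ operations. This improves on the bound of [1] by a factor of order $n(k+1)$.

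### 6.2 Individual Fourier matrices

Spectral analysis often needs only a few matrices $\hat f(\lambda)=\sum_\sigma f(\sigma)\rho_\lambda(\sigma)$. Since $\rho_\lambda(\sigma)$ consists of the blocks $\rho_\lambda(\sigma)\iota$, Propositions 1 and 2 apply directly. For a $q$-sparse $f$, the matrix $\hat f(\lambda)$ costs $O(qd_\lambda^2)$ operations if $r(\lambda)\le2n^{1/5}$, and $O(\sqrt n\,qd_\lambda^2)$ for every $\lambda$.

Here the random relabeling can also be undone, because $\hat f(\lambda)=\rho_\lambda(\tau^{-1})\widehat{T_\tau f}(\lambda)$ and $\tau^{-1}$ is a product of fewer than $n^2$ adjacent transpositions. So for every $f$ and $\lambda$, we obtain $\hat f(\lambda)$ exactly, in the original labeling, in $O((q+n^2)d_\lambda^2)$ expected operations.

## 7 Conclusions

We reduced the cost of all the sparse wavelet transforms of Kondor and Dempsey from $n^2Nq$ to $O(nNq)$ scalar operations, which is optimal for their two basic examples. Under the hypotheses of Theorem 1(b) or (d), the cost falls to a constant per coefficient and support point. The constants in Section 4 are large, and we have not tried to optimize them.

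Two questions remain open. We do not know whether the random relabeling can be avoided above order $n^{1/5}$ while keeping cost $O(\Gamma q)$. For L-CMRAs that are not shape-closed and have order above $n/10$, we have proved only the bound $O(nNq)$.

## References

[1] R. Kondor and W. Dempsey. Multiresolution analysis on the symmetric group. In *Advances in Neural Information Processing Systems 25*, 2012.

[2] P. Diaconis. *Group Representations in Probability and Statistics*. Institute of Mathematical Statistics, 1988.

[3] J. Huang, C. Guestrin, and L. Guibas. Fourier theoretic probabilistic inference over permutations. *Journal of Machine Learning Research*, 10:997–1070, 2009.

[4] M. Clausen. Fast generalized Fourier transforms. *Theoretical Computer Science*, 67(1):55–63, 1989.

[5] D. K. Maslen. The efficient computation of Fourier transforms on the symmetric group. *Mathematics of Computation*, 67(223):1121–1147, 1998.

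[6] M. Clausen and P. Hühne. Linear time Fourier transforms of $S_{n-k}$-invariant functions on the symmetric group $S_n$. In *Proceedings of ISSAC*, 2017.

[7] R. Iglesias and M. Natale. Complexity of the Fourier transform on the Johnson graph. arXiv:1704.06299.

[8] M. Hansen, M. Koyama, M. B. A. McDermott, M. E. Orrison, and S. Wolff. Computational bounds for doing harmonic analysis on permutation modules of finite groups. arXiv:1910.03722.

[9] E. Sibony, S. Clémençon, and J. Jakubowicz. A multiresolution analysis framework for the statistical analysis of incomplete rankings. arXiv:1601.00399.

[10] S. Armon and T. Halverson. Transition matrices between Young's natural and seminormal representations. arXiv:2012.03828.

[11] A. Okounkov and A. Vershik. A new approach to representation theory of symmetric groups. *Selecta Mathematica*, 2(4):581–605, 1996.

[12] B. E. Sagan. *The Symmetric Group*, second edition. Springer, 2001.

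[13] Y. Roichman. Upper bound on the characters of the symmetric groups. *Inventiones Mathematicae*, 125:451–485, 1996.

[14] D. Grinko, A. Burchardt, and M. Ozols. Gelfand–Tsetlin basis for partially transposed permutations, with applications to quantum information. arXiv:2310.02252.

[15] G. Benkart and T. Halverson. Partition algebras and the invariant theory of the symmetric group. arXiv:1709.07751.
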